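\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assump}[thm]{Assumption}
\numberwithin{equation}{section}

\usepackage{typearea}
\typearea{12}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Ls}{\mathbf{L}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pt}{\mathcal{P}_{2}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}

\title{Entropy and transport convexity characterize the Wasserstein gradient flows that lift to contractions of transport maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

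\maketitle

\begin{abstract}
We ask when the gradient flow of a displacement convex functional $\cF$ of probability measures on $\R^{d}$ is the image of a contraction of the Hilbert space of transport maps. In probabilistic terms, we ask when the flow has a synchronous coupling. The contraction may have any form and may use additional randomness. For $d \geq 2$ and densely defined $\cF$ satisfying a quadratic growth condition, we prove that it exists if and only if $\cF = c\,\cH + \cG$, where $c \geq 0$, $\cH$ is the negative entropy, and $\cG$ is transport convex. The proximal (JKO) steps lift in the same sense if and only if, in addition, $c = 0$. No integral form or differentiability of $\cF$ is assumed. In particular, the porous medium equation has no synchronous coupling, although it contracts the Wasserstein distance. For $d = 1$ every such flow lifts.
\end{abstract}

\tableofcontents

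\section{Introduction}

Let $\Pt = \Pt(\R^{d})$ be the space of probability measures with finite second moment, equipped with the Wasserstein distance $W_{2}$. This paper concerns the gradient flow and the proximal method for the problem
\begin{align}
\text{minimize} \quad \cF(\mu) \quad \text{over} \quad \mu \in \Pt .
\label{eq:problem}
\end{align}

A convenient approach to \eqref{eq:problem} is to write $\mu = X_{\#}\mu_{0}$ and to update the transport map $X \in L^{2}(\mu_{0};\R^{d})$. Maps can be added and extrapolated, so the algorithms and proofs of Hilbert space optimization become available. Tanaka \cite{Tanaka} obtained Nesterov's accelerated rate in this way, with no use of the Wasserstein geometry. His hypothesis is \emph{transport convexity}, that is, convexity of $X \mapsto \cF(X_{\#}\mu_{0})$. Convex potential and interaction energies have this property. For internal energies he verified it only on a restricted class of maps, and he named their theory as the first topic left open.

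How far can such an approach reach? The gradient flow and the proximal maps of a convex function on a Hilbert space are nonexpansive. A minimal requirement is therefore that the Wasserstein gradient flow of $\cF$ be induced by \emph{some} nonexpansive transformation of transport maps. We call such a transformation a nonexpansive lift.

Two sources of nonexpansive lifts are known. One is transport convexity. The other is noise: the heat flow, which is the gradient flow of the entropy \cite{JKO}, is induced by adding the same Brownian motion to every $X$. Many other gradient flows contract $W_{2}$, the porous medium equation being the standard example \cite{Otto}, and one might hope to lift them by a more elaborate use of noise. We show that in dimension $d \geq 2$ there is no third source.

\subsection{Related work}

The closest work is that of Cavagnari, Savar\'e and Sodini \cite{CSS}, where transport convexity is called total convexity. They identify the evolutions generated by law invariant dissipative operators on $L^{2}$. They also prove that a continuous displacement convex functional is totally convex if $d \geq 2$; see Parker \cite{Parker} for differentiable functionals. Their lifts move particles deterministically, and the entropy lies outside their class. We assume neither law invariance of the lift nor continuity of the functional.

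Liftings are used for acceleration in \cite{Tanaka, TLG, Ushiyama, Nylof}. The last two papers treat the entropy by a proximal step. In \cite{Nylof} this step is taken over optimal maps from a fixed reference measure, and it need not reproduce the JKO step. Theorem~\ref{thm:prox} shows that no convex function of transport maps has proximal maps that reproduce the JKO steps of the entropy.

For nonlinear diffusions, $W_{2}$-contraction of pairs of solutions is equivalent to McCann's displacement convexity condition \cite{McCann, BC}. These equations have representations by nonlinear stochastic differential equations \cite{BR}. Nevertheless, Fournier and Perthame \cite{FP} note that the coupling method, which proves contraction for many equations, fails for the porous medium equation. Our results show that no synchronous coupling can succeed. That families of measures are harder to couple than pairs is known from Lavenant's work on harmonic maps into $\Pt$ \cite{Lavenant}.

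\subsection{Contribution}

Let $d \geq 2$, and let $\cF$ satisfy Assumption~\ref{assump} below. We prove the following.
\begin{itemize}
\item The gradient flow of $\cF$ has nonexpansive lifts exactly when $\cF$ is a nonnegative multiple of the negative entropy plus a transport convex functional (Theorem~\ref{thm:flow}). Equivalently, these are exactly the flows that decrease all quadratic multi-marginal transport costs.
\item The JKO steps of $\cF$ have nonexpansive lifts exactly when $\cF$ is transport convex (Theorem~\ref{thm:prox}). Thus the hypothesis of \cite{Tanaka} is necessary for realizing the JKO scheme as a Hilbert space proximal method.
\end{itemize}
Both proofs use a rigidity theorem that involves no functional. If a map of $\Pt$ has a nonexpansive lift, does not decrease second moments, and is asymptotic to the identity at large scales, then it is a convolution (Theorem~\ref{thm:split}).

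\subsection{Organization of this paper}

Section~\ref{sec:prelim} fixes notation and assumptions. Section~\ref{sec:lift} defines lifts. Section~\ref{sec:main} states the theorems and outlines the method. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} lists remaining questions. The proofs of the theorems are in Appendix~\ref{sec:proofs}.

\section{Mathematical preliminaries}
\label{sec:prelim}

\subsection{Notation}

Fix an atomless probability measure $\mu_{0}$ on $\R^{d}$. We regard $\Omega = (\R^{d}, \mu_{0})$ as a probability space with expectation $\Ex$. Every probability measure on a Polish space is the law of a random variable on $\Omega$.

Let $\Ls = L^{2}(\mu_{0};\R^{d})$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The law $X_{\#}\mu_{0}$ of $X \in \Ls$ is denoted by $[X]$. A function of measures is applied to $X$ through $[X]$. Approximating $X$ by simple maps gives
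\begin{align}
\inf\{ \|X - Z\| : [Z] = \sigma \} = W_{2}([X], \sigma).
\label{eq:quotient}
\end{align}
We put $\|\mu\| = W_{2}(\mu,\delta_{0})$, and we write $D_{r}\mu$ for the push-forward of $\mu$ by $x \mapsto rx$. The Euclidean norm and the operator norm of a matrix are both denoted by $|\cdot|$. A \emph{positive matrix} is a symmetric positive definite matrix, and $\preceq$ is the order on symmetric matrices.

\subsection{Functional of a measure}

The negative entropy is $\cH(\mu) = \int \rho\log\rho \,\mathrm{d}x$ if $\mu$ has a density $\rho$, and $+\infty$ otherwise. We use the convention $0\cdot\cH = 0$, and we write $\dom\cF = \{\cF < \infty\}$.

\begin{dfn}
A functional $\cG : \Pt \to (-\infty,\infty]$ is \emph{transport convex} if $X \mapsto \cG(X)$ is convex on $\Ls$.
\end{dfn}

This is the derivative-free form of \cite[Definition~4.1]{Tanaka}.

\subsection{Gradient flow}

Let $\cF : \Pt \to (-\infty,\infty]$ be lower semicontinuous with dense domain. A \emph{gradient flow} of $\cF$ is a semigroup $(S_{t})_{t\geq0}$ of maps of $\Pt$ such that $S_{t}\mu \to \mu$ as $t \to 0$ and
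\begin{align}
W_{2}^{2}(S_{t}\mu,\sigma) - W_{2}^{2}(\mu,\sigma) \leq 2t\,\bigl(\cF(\sigma) - \cF(S_{t}\mu)\bigr)
\label{eq:EVI}
\end{align}
for all $t > 0$, $\mu \in \Pt$ and $\sigma \in \dom\cF$. This is the integrated evolution variational inequality. We use the following standard consequences \cite[Section~3]{MS}, \cite{DS}.
\begin{itemize}
\item Each $S_{t}$ is nonexpansive, and $\cF(S_{t}\mu) \uparrow \cF(\mu)$ as $t \downarrow 0$.
\item $\cF$ is convex along every geodesic, and $\cF(\mu) \geq -C(1+\|\mu\|)$ for some $C$.
\item (Energy identity.) For $0<s<t$, the difference $\cF(S_{s}\mu) - \cF(S_{t}\mu)$ is the integral over $[s,t]$ of the squared metric speed of the trajectory.
\end{itemize}
The gradient flow of $c\,\cH$ is $S_{t}\mu = \mu * N(0,2ctI)$.

Suppose that $\cF$ is convex along generalized geodesics \cite[Section~9.2]{AGS}. Then $\cF + \frac{1}{2\tau}W_{2}^{2}(\cdot,\mu)$ has a unique minimizer $P_{\tau}\mu$, called the \emph{JKO step}. It satisfies
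\begin{align}
W_{2}^{2}(P_{\tau}\mu,\sigma) + W_{2}^{2}(P_{\tau}\mu,\mu) - W_{2}^{2}(\mu,\sigma) \leq 2\tau\,\bigl(\cF(\sigma) - \cF(P_{\tau}\mu)\bigr),
\label{eq:JKO}
\end{align}
and $S_{t}\mu = \lim_{n} (P_{t/n})^{n}\mu$ is the gradient flow \cite[Theorems~4.0.4, 4.1.2, 11.2.1]{AGS}.

\begin{assump}
\label{assump}
The functional $\cF$ is lower semicontinuous, has dense domain, and has a gradient flow $(S_{t})$. There is a constant $C_{0}$ such that
\begin{align}
\cF(T_{\#}\mu) \leq \cF(\mu) + C_{0}\,(1 + \|\mu\|^{2} + |b|^{2})
\label{eq:growth}
\end{align}
for every $\mu \in \Pt$ and every affine map $T(x) = Ax+b$ with $I \preceq A \preceq 2I$.
\end{assump}

Condition \eqref{eq:growth} says that $\cF$ confines at most quadratically. Internal energies satisfy it with $C_{0} = 0$. It is preserved by adding any functional bounded in absolute value by $C(1+\|\mu\|^{2})$, in particular a transport convex functional that is transport $L$-smooth in the sense of \cite{Tanaka}.

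\section{Lifts to transport maps}
\label{sec:lift}

\begin{dfn}
A \emph{lift} of a map $S : \Pt \to \Pt$ is a map $\Phi : \Ls \to \Ls$ such that $[\Phi X] = S[X]$ for all $X$. It is \emph{nonexpansive} if $\|\Phi X - \Phi Y\| \leq \|X - Y\|$ for all $X, Y$.
\end{dfn}

We assume no pointwise relation between $X$ and $\Phi X$, and no relation between the lifts of $S_{t}$ at different times. Noise is allowed, because $\Omega$ carries a copy of itself together with an independent Brownian motion. Hence a synchronous coupling, meaning a simultaneous realization of all solutions that is contractive in mean square, gives nonexpansive lifts.

The notion has an intrinsic description. For weights $w = (w_{ij})_{i,j\leq n}$ with $w_{ij} \geq 0$, define the multi-marginal cost
\[
\mathcal{T}_{w}(\mu_{1},\ldots,\mu_{n}) := \min\Bigl\{ \sum_{i,j} w_{ij}\|X_{i}-X_{j}\|^{2} : [X_{i}] = \mu_{i} \Bigr\}.
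\]

\begin{prop}
\label{prop:multi}
A map $S$ has a nonexpansive lift if and only if
\[
\mathcal{T}_{w}(S\mu_{1},\ldots,S\mu_{n}) \leq \mathcal{T}_{w}(\mu_{1},\ldots,\mu_{n})
\]
for all $n$, $w$ and $\mu_{1},\ldots,\mu_{n}$.
\end{prop}

\begin{rem}
For $d=1$ every nonexpansive map $S$ has a nonexpansive lift: evaluate the quantile function of $S[X]$ at a fixed uniform random variable. So the hypothesis $d \geq 2$ below cannot be dropped.
\end{rem}

\section{Characterization of the flows and steps with lifts}
\label{sec:main}

\subsection{Gradient flows}

\begin{thm}
\label{thm:flow}
Let $d \geq 2$, and let $\cF$ satisfy Assumption~\ref{assump}. The following are equivalent.
\begin{enumerate}
\item[(a)] Every $S_{t}$ has a nonexpansive lift.
\item[(b)] There is $\Lambda \geq 0$ such that $S_{t}$ has a $(1+\Lambda t)$-Lipschitz lift for every $t \in (0,1]$.
\item[(c)] $\mathcal{T}_{w}(S_{t}\mu_{1},\ldots,S_{t}\mu_{n})$ is nonincreasing in $t$ for all $n$, $w$ and $\mu_{1},\ldots,\mu_{n}$.
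\item[(d)] $\cF = c\,\cH + \cG$, where $c \geq 0$ is a constant and $\cG$ is transport convex and bounded on bounded sets.
\end{enumerate}
\end{thm}

The main implication is (b)$\Rightarrow$(d), and we outline its proof. For a positive matrix $A$, the pair $(X,AX)$ is the unique optimal coupling of its marginals. So a lift of $S_{t}$ must almost commute with $A$ when $t$ is small. For $d \geq 2$ every rotation is a product of positive matrices, so the lift almost commutes with rotations too. We deduce that it changes all inner products by only $\mathrm{O}(t)$.

It follows that $\cF(\mu) - \cF(D_{2}\mu)$ is H\"older continuous, although $\cF$ itself may be discontinuous everywhere. Summing over dyadic scales gives $\cF = \cE + \cG$, where $\cG$ is continuous and $\cE$ changes only by constants under dilations. The flow of $\cE$ is the small-scale limit of the flow of $\cF$, so it inherits lifts. Theorem~\ref{thm:split} below shows that it is a convolution semigroup, and scale invariance then makes it Gaussian.

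\subsection{Discrete steps}

\begin{thm}
\label{thm:prox}
Let $d \geq 2$. Let $\cF$ satisfy Assumption~\ref{assump} and be convex along generalized geodesics. Then $P_{\tau}$ has a nonexpansive lift for every $\tau > 0$ if and only if $\cF$ is transport convex.
\end{thm}

The next theorem applies to arbitrary maps of $\Pt$.

\begin{thm}
\label{thm:split}
Let $d \geq 2$. Suppose that $S : \Pt \to \Pt$ satisfies, for every $\mu$,
\begin{align}
\|S\mu\| \geq \|\mu\|
\qquad\text{and}\qquad
W_{2}(S D_{r}\mu, D_{r}\mu) = \mathrm{o}(r) \quad (r \to \infty).
\label{eq:spread}
\end{align}
Then $S$ has a nonexpansive lift if and only if there is a centered $\nu \in \Pt$ such that $S\mu = \mu * \nu$ for all $\mu$.
\end{thm}

\section{Examples}
\label{sec:ex}

\subsection{Internal, potential and interaction energies}

Let $U : [0,\infty) \to \R$ be convex with $U(0)=0$. Assume that $U(s) \geq -Cs^{\alpha}$ near $0$ for some $\alpha > d/(d+2)$, and that $z \mapsto z^{d}U(z^{-d})$ is convex and nonincreasing. Let $\mathcal{U}$ be the lower semicontinuous extension of $\rho \mapsto \int U(\rho)\,\mathrm{d}x$ to $\Pt$. For convex $V, W \geq 0$ of at most quadratic growth, put
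\begin{align}
\cF(\mu) = \mathcal{U}(\mu) + \int V \,\mathrm{d}\mu + \frac12\iint W(x-y)\,\mathrm{d}\mu(x)\,\mathrm{d}\mu(y).
\label{eq:UVW}
\end{align}
This functional is convex along generalized geodesics \cite[Section~9.3]{AGS}. It satisfies \eqref{eq:growth} because $JU(s/J) \leq U(s)$ for $J \geq 1$.

\begin{cor}
\label{cor:U}
For $d \geq 2$, the gradient flow of \eqref{eq:UVW} has nonexpansive lifts if and only if $U(s) = c\,s\log s + c's$ with $c \geq 0$ and $c' \in \R$.
\end{cor}

\begin{proof}
The last two terms of \eqref{eq:UVW} are transport convex, continuous, and bounded on bounded sets. Sufficiency follows from Theorem~\ref{thm:flow}.

Conversely, (d) implies that $\mathcal{U} - c\,\cH$ agrees with a continuous functional on bounded, compactly supported densities. At a density of the form $s\mathbf{1}_{E}$ its value is $U(s)/s - c\log s$. For $s' > s$, the uniform measure on a cube of volume $1/s$ is a limit of densities $s'\mathbf{1}_{E_{n}}$. Hence this value does not depend on $s$.
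\end{proof}

In particular, the equation $\partial_{t}\rho = \Delta\rho^{m}$ with $m > 1-1/d$ has a synchronous coupling only if $m=1$. For every other such $m$, some multi-marginal cost increases along the flow, although no pairwise distance does.

For the entropy plus a quadratic potential, which is Example~2 of \cite{Tanaka}, the flow has nonexpansive lifts. The JKO steps do not all have them, as the proof of Theorem~\ref{thm:prox} shows whenever $c>0$.

\subsection{Functionals that decrease under expansion}

The following characterization of the entropy assumes no locality, additivity or chain rule.

\begin{cor}
Let $d \geq 2$, and let Assumption~\ref{assump} hold with $C_{0} = 0$. If the gradient flow has nonexpansive lifts, then $\cF = c\,\cH + \mathrm{const}$ with $c \geq 0$.
\end{cor}

\begin{proof}
In (d) we have $\cG(rX) \leq \cG(X) + cd\log r$ for $r \geq 1$, first on $\dom\cF$ and then everywhere by continuity. Apply this to $X$ and $-X$. The convex function $r \mapsto \cG(rX)$ on $\R$ grows at most logarithmically, so it is constant.
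\end{proof}

\section{Concluding remarks and topics for future work}
\label{sec:concl}

Under Assumption~\ref{assump} and for $d \geq 2$, the gradient flows induced by Hilbert space contractions are those given by a transport convex drift and isotropic Brownian noise of constant intensity. The contraction of every other flow is a property of pairs of solutions that does not extend to all finite families.

Two questions remain. First, we do not know whether \eqref{eq:growth} can be removed if $\cG$ is allowed to take the value $+\infty$. Second, Theorem~\ref{thm:flow} does not exclude lifts with a fixed Lipschitz constant larger than one. For the porous medium equation with $m>1$, the infimum of such constants is independent of $t$ by scaling, and it exceeds one by Corollary~\ref{cor:U} and Lemma~\ref{lem:compact}. We do not know whether it is finite.

\appendix
\section{Proofs}
\label{sec:proofs}

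\subsection{Proofs about lifts}

\begin{lem}
\label{lem:compact}
Let $S : \Pt \to \Pt$ be continuous, and let $(X_{j})$ be a dense sequence in $\Ls$. Suppose that random variables $Y_{j}^{n}$, $j \leq n$, satisfy, as $n \to \infty$,
\[
W_{2}([Y_{j}^{n}], S[X_{j}]) \to 0,
\qquad
\limsup_{n} \|Y_{i}^{n} - Y_{j}^{n}\| \leq \|X_{i} - X_{j}\|.
\]
Then $S$ has a nonexpansive lift $\Phi$ such that $\langle Y_{i}^{n}, Y_{j}^{n}\rangle \to \langle \Phi X_{i}, \Phi X_{j}\rangle$ along a subsequence.
\end{lem}

\begin{proof}
Put $Y_{j}^{n} = 0$ for $j>n$. The laws of $(Y_{j}^{n})_{j}$ on $(\R^{d})^{\mathbf{N}}$ are tight. Realize a subsequential weak limit on $\Omega$, and call it $(\Phi X_{j})_{j}$. Second moments converge, so the finite-dimensional laws converge in $W_{2}$, and the inner products converge. Thus $\Phi$ is nonexpansive on a dense set, and its continuous extension is a lift.
\end{proof}

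\begin{proof}[Proof of Proposition~\ref{prop:multi}]
For necessity, apply the lift to an optimal $n$-tuple.

For sufficiency, the case $n=2$ shows that $S$ is continuous. Given $X_{1},\ldots,X_{n}$, consider the arrays $(\|Y_{i}-Y_{j}\|^{2})_{i,j}$ with $[Y_{i}] = S[X_{i}]$. They form a compact convex set, being a continuous affine image of the set of couplings. Suppose that this set missed $\{u : u_{ij} \leq \|X_{i}-X_{j}\|^{2} \text{ for all } i,j\}$. A strictly separating functional $w$ would have nonnegative entries and would contradict the assumed inequality. So the two sets meet for every $n$, and Lemma~\ref{lem:compact} applies.
\end{proof}

From now on $d \geq 2$. We need three algebraic facts.

First, let $A$ be a positive matrix, and put $|z|_{A^{-1}}^{2} = z\cdot A^{-1}z$. Then
\begin{align}
|y - Ax - b|_{A^{-1}}^{2} = |x-y|^{2} + \bigl( x\cdot(A-I)x + 2b\cdot x \bigr) + \bigl( |y-b|_{A^{-1}}^{2} - |y|^{2} \bigr).
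\label{eq:square}
\end{align}

Second, every matrix with positive determinant is a product of positive matrices \cite{Ballantine}. Indeed, by polar decomposition it suffices to treat plane rotations. Take noncommuting positive $2\times2$ matrices $A, B$. The orthogonal factor of $A^{\theta}B$ is a product of three positive matrices. It is continuous in $\theta$, equals $I$ at $\theta=0$, and differs from $I$ at $\theta=1$. These factors therefore generate $SO(2)$.

Third, the group $\Gamma$ of diagonal matrices with entries $\pm1$ and determinant $1$ satisfies
\begin{align}
\sum_{R\in\Gamma} R = 0.
\label{eq:Gamma}
\end{align}

\begin{lem}
\label{lem:identity}
A nonexpansive lift $\Psi$ of the identity is a linear isometry. Moreover, $(\Psi X_{1},\ldots,\Psi X_{n})$ always has the same joint law as $(X_{1},\ldots,X_{n})$.
\end{lem}

\begin{proof}
Apply \eqref{eq:square} with $b=0$ to the pairs $(\Psi X,\Psi(AX))$ and $(X,AX)$, which have the same marginals. Subtracting gives
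\[
\Ex\,|\Psi(AX) - A\Psi X|_{A^{-1}}^{2} = \|\Psi X - \Psi(AX)\|^{2} - \|X-AX\|^{2} \leq 0 .
\]
So $\Psi$ commutes with positive matrices, hence with all matrices of positive determinant. By continuity it commutes with singular matrices too.

Since $\Psi$ is nonexpansive and preserves norms, $\langle\Psi X,\Psi(RY)\rangle - \langle X,RY\rangle \geq 0$ for each $R \in \Gamma$. These numbers sum to zero by \eqref{eq:Gamma}. Thus $\Psi$ preserves inner products and is linear.

Finally, for $\xi_{i} \in \R^{d}$ the matrices $B_{i} = e_{1}\xi_{i}^{\top}$ are singular. Hence $\sum B_{i}\Psi X_{i} = \Psi(\sum B_{i}X_{i})$, and $\sum\xi_{i}\cdot\Psi X_{i}$ has the law of $\sum\xi_{i}\cdot X_{i}$. The Cram\'er--Wold theorem gives the last assertion.
\end{proof}

The next proof is a rigidity argument along lines, in the spirit of Toponogov's splitting theorem.

\begin{proof}[Proof of Theorem~\ref{thm:split}]
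If $S\mu = \mu*\nu$, choose $(\pi,\xi) : \Omega \to \Omega\times\R^{d}$ with law $\mu_{0}\otimes\nu$, and put $\Phi X = X\circ\pi + \xi$. Conversely, let $\Phi$ be a nonexpansive lift.

\emph{Step 1: large scales.}
By \eqref{eq:spread}, $[\Phi(rX)/r] \to [X]$ as $r\to\infty$. Fix $Z \neq 0$. For any sequence $r_{n}\to\infty$, apply Lemma~\ref{lem:compact} to $\Phi(r_{n}X_{j})/r_{n}$, with $\pm Z$ among the $X_{j}$. The resulting lift of the identity is a linear isometry by Lemma~\ref{lem:identity}. Writing $\angle$ for the angle between nonzero vectors, we obtain
\begin{align}
\angle\bigl(\Phi(rZ), \Phi(-rZ)\bigr) \to \pi \qquad (r\to\infty).
\label{eq:antipodal}
\end{align}

\emph{Step 2: comparison of angles.}
Put $\eta(X) = (\|\Phi X\|^{2} - \|X\|^{2})^{1/2}$ and $\hat X = (X,\eta(X)) \in \Ls\times\R$. Then $\|\hat X\| = \|\Phi X\|$, and nonexpansiveness reads
\begin{align}
\langle\Phi X,\Phi Y\rangle \geq \langle\hat X,\hat Y\rangle + \tfrac12\bigl(\eta(X)-\eta(Y)\bigr)^{2}.
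\label{eq:angle}
\end{align}
In particular $\angle(\Phi X,\Phi Y) \leq \angle(\hat X,\hat Y)$ when $\hat X$ and $\hat Y$ are nonzero.

Suppose that $\hat X,\hat Y \neq 0$ lie in a closed half-plane bounded by the line $\R e$, where $e = (Z,0)$ and $Z\neq0$. After exchanging $X$ and $Y$ if necessary,
\[
\angle(e,\hat X) + \angle(\hat X,\hat Y) + \angle(\hat Y,-e) = \pi .
\]
Apply the triangle inequality for angles to $\Phi(rZ), \Phi X, \Phi Y, \Phi(-rZ)$, and let $r\to\infty$. Since $\eta(\pm rZ) = \mathrm{o}(r)$, \eqref{eq:antipodal} and \eqref{eq:angle} give
\[
\pi \leq \angle(e,\hat X) + \angle(\Phi X,\Phi Y) + \angle(\hat Y,-e).
\]
Hence $\angle(\Phi X,\Phi Y) = \angle(\hat X,\hat Y)$. By \eqref{eq:angle},
\begin{align}
\langle\Phi X,\Phi Y\rangle = \langle\hat X,\hat Y\rangle
\qquad\text{and}\qquad
\eta(X) = \eta(Y).
\label{eq:equal}
\end{align}

\emph{Step 3: $\Phi$ is affine.}
If $\eta(0)=0$, then $\Phi 0 = 0$, so $\|\Phi X\| \leq \|X\|$ and $\eta\equiv0$. If $\eta(0)>0$, then \eqref{eq:equal} with $Y=0$ and $Z=X$ gives $\eta(X) = \eta(0)$. So $\eta$ is constant.

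Now $\hat X - \hat Y = (X-Y,0)$, and Step~2 applies with $Z = X-Y$. Thus $\langle\Phi X,\Phi Y\rangle = \langle X,Y\rangle + \eta^{2}$ for all $X,Y$; the cases $X=Y$, $\hat X=0$ and $\hat Y=0$ are trivial. It follows that $\Psi X := \Phi X - \Phi 0$ is a linear isometry whose range is orthogonal to $\Phi 0$. Since $\Psi X = \lim_{r}\Phi(rX)/r$, it is a lift of the identity. In particular it fixes constants, so $\nu := [\Phi 0]$ is centered.

\emph{Step 4: independence.}
Let $X_{1},X_{2},\ldots$ be independent with law $\mu$. By Lemma~\ref{lem:identity} the same holds for the $\Psi X_{j}$. For $\xi\in\R^{d}$, the variables $e^{i\xi\cdot\Psi X_{j}} - \int e^{i\xi\cdot x}\mathrm{d}\mu$ are bounded and orthogonal, so they converge weakly to $0$. Therefore
\[
\int e^{i\xi\cdot x}\,\mathrm{d}(S\mu) = \lim_{j}\Ex\bigl[e^{i\xi\cdot\Psi X_{j}}\,e^{i\xi\cdot\Phi0}\bigr] = \int e^{i\xi\cdot x}\,\mathrm{d}\mu \int e^{i\xi\cdot x}\,\mathrm{d}\nu . \qedhere
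\]
\end{proof}

\subsection{Two lemmas about gradient flows}

For a gradient flow $(S_{t})$, define the rates of change of the moments by
\[
m_{t}(\mu) = \frac1t\int x\,\mathrm{d}(S_{t}\mu-\mu),
\qquad
Q_{t}(\mu) = \frac1{2t}\int xx^{\top}\mathrm{d}(S_{t}\mu-\mu),
\qquad
a_{t} = \tr Q_{t}.
\]

\begin{lem}
\label{lem:moment}
Let $(S_{t})$ be the gradient flow of $\cF$, and let $T(x) = Ax+b$ with $A$ positive. Put $\ell_{t}(\mu) = \tr((A-I)Q_{t}(\mu)) + b\cdot m_{t}(\mu)$. Then
\begin{align}
\cF(S_{t}\mu) \leq \cF(T_{\#}\mu) + \ell_{t}(\mu).
\label{eq:key}
\end{align}
If $\beta_{0},\beta_{1}\geq0$ and $\cF(T_{\#}\nu) \leq \cF(\nu) + \beta_{0} + \beta_{1}\|\nu\|^{2}$ for all $\nu$, then
\begin{align}
\ell_{t}(\mu) \geq -\beta_{0} - \beta_{1}\sup_{s\leq t}\|S_{s}\mu\|^{2}.
\label{eq:lower}
\end{align}
\end{lem}

\begin{proof}
Integrate \eqref{eq:square} against an optimal coupling of $S_{t}\mu$ and $T_{\#}\mu$. Integrate it also against $(\mathrm{id},T)_{\#}\mu$, for which the left side vanishes. Subtracting gives
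\[
W_{2}^{2}(S_{t}\mu,T_{\#}\mu) - W_{2}^{2}(\mu,T_{\#}\mu) \geq -2t\,\ell_{t}(\mu).
\]
Now \eqref{eq:EVI} yields \eqref{eq:key}.

For \eqref{eq:lower}, we may assume $\mu\in\dom\cF$ by density. Put $\mu_{k} = S_{kt/n}\mu$. By \eqref{eq:key} and the hypothesis,
\[
\ell_{t}(\mu) = \frac1n\sum_{k<n}\ell_{t/n}(\mu_{k}) \geq \frac{\cF(S_{t}\mu) - \cF(\mu)}{n} - \beta_{0} - \beta_{1}\max_{k}\|\mu_{k}\|^{2}.
\]
Let $n\to\infty$.
\end{proof}

\begin{lem}
\label{lem:compare}
Let $\mathcal{B}\subset\Pt$, $\tau>0$ and $\varepsilon\geq0$. Let $(\nu_{k})_{k\leq n}$ and $(\nu'_{k})_{k\leq n}$ be sequences in $\mathcal{B}$ with $\nu_{0}=\nu'_{0}\in\dom\cF$. Suppose that both satisfy
\begin{align}
W_{2}^{2}(\nu_{k+1},\sigma) - W_{2}^{2}(\nu_{k},\sigma) \leq 2\tau\,\bigl(\cF(\sigma) - \cF(\nu_{k+1}) + \varepsilon\bigr)
\label{eq:approx}
\end{align}
for all $\sigma\in\mathcal{B}\cap\dom\cF$. Then
\[
W_{2}^{2}(\nu_{n},\nu'_{n}) \leq 2\tau\,\bigl(\cF(\nu_{0}) - \cF(\nu_{n})\bigr) + 4n\tau\varepsilon .
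\]
\end{lem}

\begin{proof}
Taking $\sigma=\nu_{0}$ shows that all terms lie in $\dom\cF$. Use $\sigma=\nu'_{k+1}$ for the first sequence and $\sigma=\nu_{k}$ for the second. Add the two inequalities and sum over $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flow}}

Proposition~\ref{prop:multi} and the semigroup law give (a)$\Leftrightarrow$(c), and (a)$\Rightarrow$(b) is trivial.

\subsubsection{Proof that (b) implies (d)}

We assume (b) throughout this part. Put $\omega(X) = 1+\|X\|$. Constants $C$ are independent of $t\in(0,1]$.

\begin{lem}
\label{lem:gram}
Let $\Phi$ be a $(1+\Lambda t)$-Lipschitz lift of $S_{t}$, and put
\[
k(X,Y) := \frac{\langle\Phi X,\Phi Y\rangle - \langle X,Y\rangle}{t}.
\]
Then $|k(X,Y)| \leq C(\omega(X)+\omega(Y))^{2}$. In particular, $|a_{t}(X)| = \frac12|k(X,X)| \leq C\omega(X)^{2}$.
\end{lem}

\begin{proof}
We omit the index $t$ from $m_{t}$, $Q_{t}$ and $a_{t}$.

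\emph{Step 1: one-sided bounds.}
For $s\leq1$ we have $\|S_{s}\mu\| \leq \|\mu\| + \|S_{s}\delta_{0}\| \leq \|\mu\|+C$. We apply \eqref{eq:growth} and \eqref{eq:lower} twice. First take $A = I+ee^{\top}$ with $|e|=1$, and $b=0$. Then take $A=I$ and $|b|=\omega(X)$. This gives
\begin{align}
Q(X) \succeq -C\omega(X)^{2}I,
\qquad
|Q(X)| \leq a(X) + C\omega(X)^{2},
\qquad
|m(X)| \leq C\omega(X),
\label{eq:one}
\end{align}
where the second bound follows from the first. Expanding the Lipschitz inequality gives
\begin{align}
k(X,Y) \geq a(X) + a(Y) - C\|X-Y\|^{2} \geq -C(\omega(X)+\omega(Y))^{2}.
\label{eq:klower}
\end{align}

\emph{Step 2: rotations.}
For a positive matrix $A$, apply \eqref{eq:square} with $b=0$ to $(\Phi X,\Phi(AX))$ and to $(X,AX)$, and subtract. We obtain
\begin{align*}
\Ex\,|\Phi(AX) - A\Phi X|_{A^{-1}}^{2}
={}& \|\Phi X-\Phi(AX)\|^{2} - \|X-AX\|^{2} \\
&+ 2t\tr\bigl((A-I)Q(X)\bigr) + 2t\tr\bigl((A^{-1}-I)Q(AX)\bigr).
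\end{align*}
Hence
\begin{align}
\|\Phi(AX) - A\Phi X\|^{2} \leq C_{A}\,t\,\bigl(|Q(X)| + |Q(AX)| + \|X\|^{2}\bigr).
\label{eq:commute}
\end{align}

Factor each $R\in\Gamma$ into the same number $p$ of positive matrices, and multiply all factors by one large number. This gives $\lambda\geq1$ such that each $\lambda R$ is a product $A_{p}\cdots A_{1}$ with $A_{j}\succeq I$. Let $\Pi$ be the finite set of all partial products $A_{j}\cdots A_{1}$, $0\leq j\leq p$, that occur. Put
\[
N(X) := \sum_{R\in\Gamma}\Phi(\lambda RX) = \sum_{R\in\Gamma}\bigl(\Phi(\lambda RX) - \lambda R\,\Phi X\bigr),
\]
where we used \eqref{eq:Gamma}. Applying \eqref{eq:commute} along each product gives
\begin{align}
\|N(X)\|^{2} \leq Ct\,\Bigl(\max_{B\in\Pi}|Q(BX)| + \|X\|^{2}\Bigr).
\label{eq:N}
\end{align}

Let $M := 1+\sup_{X}|Q(X)|/\omega(X)^{2}$. This number is finite, but so far it may depend on $t$. By \eqref{eq:Gamma} and \eqref{eq:N},
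\[
\sum_{R,R'\in\Gamma}k(\lambda RX,\lambda R'Y) = \frac{\langle N(X),N(Y)\rangle}{t} \leq CM\omega(X)\omega(Y).
\]
Every term is bounded below by \eqref{eq:klower}, so every term is bounded above. Take $R=R'=I$ and rescale $X,Y$ by $1/\lambda$. This gives
\begin{align}
|k(X,Y)| \leq CM(\omega(X)+\omega(Y))^{2}.
\label{eq:kM}
\end{align}
It remains to bound $M$.

\emph{Step 3: a reference point.}
Fix $X_{0}$ with $\cF(X_{0}/2)<\infty$. By \eqref{eq:growth}, $\dom\cF$ is invariant under every $A\succeq I$, since $A^{1/n}\preceq2I$ for large $n$. Hence $\cF(BX_{0}/2)<\infty$ for $B\in\Pi$. Inequality \eqref{eq:key} with $T(x)=x/2$ gives
\[
a(BX_{0}) \leq 2\cF(BX_{0}/2) - 2\cF(S_{t}[BX_{0}]) \leq C.
\]
By \eqref{eq:Gamma}, \eqref{eq:one} and \eqref{eq:N}, the variable $N_{0} := N(X_{0})$ satisfies
\begin{align}
\|N_{0}\| \leq C\sqrt t
\qquad\text{and}\qquad
|\Ex N_{0}| \leq Ct,
\label{eq:N0}
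\end{align}
with $C$ independent of $M$.

\emph{Step 4: averaging.}
Given $Y$, take independent $Y_{1},\ldots,Y_{n}$ with law $[Y]$, where $n\geq1/t$. Put $Z = \frac1n\sum_{i}\Phi Y_{i}$ and $\omega=\omega(Y)$. By \eqref{eq:Gamma}, \eqref{eq:one} and the first inequality of \eqref{eq:klower},
\[
\frac{\langle Z,N_{0}\rangle}{t} = \frac1n\sum_{i}\sum_{R\in\Gamma}k(Y_{i},\lambda RX_{0}) \geq |\Gamma|\,a(Y) - C\omega^{2}.
\]
On the other hand, \eqref{eq:kM} gives
\[
\|Z\|^{2} \leq |\Ex Y|^{2} + \frac{\|Y\|^{2}}{n} + CMt\,\omega^{2},
\]
and $\Ex Z = \Ex Y + t\,m(Y)$. So $\|Z-\Ex Z\|^{2} \leq CMt\,\omega^{2}$. By \eqref{eq:N0},
\[
\langle Z,N_{0}\rangle \leq \|Z-\Ex Z\|\,\|N_{0}\| + |\Ex Z|\,|\Ex N_{0}| \leq Ct\sqrt M\,\omega .
\]
Thus $a(Y) \leq C\sqrt M\,\omega(Y)^{2}$ for every $Y$. By \eqref{eq:one} we get $M\leq C\sqrt M$, and so $M$ is bounded independently of $t$.
\end{proof}

\begin{lem}
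\label{lem:decomp}
We have $\cF = \cE+\cG$, where $\cG$ is continuous, $|\cG(\mu)|\leq C\|\mu\|^{1/2}$ on each bounded set, and for some $\kappa\geq0$,
\begin{align}
\cE(D_{r}\mu) = \cE(\mu) - \kappa\log r \qquad (\mu\in\Pt,\ r>0).
\label{eq:homog}
\end{align}
\end{lem}

\begin{proof}
We work in an arbitrary ball of $\Ls$, on which the constants may depend.

\emph{Step 1: approximate monotonicity of $a_{t}$.}
Let $0<\varepsilon\leq1$ and $q=1+\varepsilon$. Write $Y-qX = \delta Z$ with $\|Z\|=1$ and $\delta\geq0$. By Lemma~\ref{lem:gram},
\[
\|\Phi Y - q\Phi X\|^{2} \geq 2\delta\langle\Phi Y-q\Phi X,\Phi Z\rangle - \delta^{2}\|\Phi Z\|^{2} \geq \delta^{2} - Ct\delta .
\]
Apply \eqref{eq:square} with $A=qI$ and $b=0$ to $(\Phi X,\Phi Y)$ and to $(X,Y)$. Subtracting gives
\[
\frac{\|\Phi Y-q\Phi X\|^{2}-\delta^{2}}{q} = \|\Phi X-\Phi Y\|^{2} - \|X-Y\|^{2} + 2t\varepsilon\Bigl(a_{t}(X) - \frac{a_{t}(Y)}{q}\Bigr).
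\]
The first difference on the right is at most $Ct\|X-Y\|^{2} \leq Ct(\varepsilon^{2}+\delta)$. Since $a_{t}$ is bounded, we obtain
\begin{align}
a_{t}(Y) \leq a_{t}(X) + C\Bigl(\varepsilon + \frac{\|Y-(1+\varepsilon)X\|}{\varepsilon}\Bigr).
\label{eq:mono}
\end{align}

\emph{Step 2: integration along dilations.}
For $r\in[1,2]$ put
\[
J_{t,r}(X) := \int_{1}^{r}a_{t}(sX)\,\frac{\mathrm{d}s}{s}.
\]
Let $\|X-X'\| = \varepsilon^{2}\in(0,1]$. By \eqref{eq:mono}, $a_{t}((1+\varepsilon)sX') \leq a_{t}(sX) + C\varepsilon$ for $s\in[1,2]$. The integral of the left side over $[1,r]$ against $\mathrm{d}s/s$ is $J_{t,r}(X') + \mathrm{O}(\varepsilon)$. Exchanging $X$ and $X'$, we conclude that on bounded sets
\begin{align}
|J_{t,r}(\mu) - J_{t,r}(\mu')| \leq C\,W_{2}(\mu,\mu')^{1/2}.
\label{eq:holder}
\end{align}

\emph{Step 3: the limit $t\to0$.}
Inequality \eqref{eq:key} and lower semicontinuity give, for every $q>0$ and $\mu \in \Pt$,
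\begin{align}
\cF(\mu) \leq \cF(D_{q}\mu) + \liminf_{t\to0}\,(q-1)a_{t}(\mu).
\label{eq:subgrad}
\end{align}
Since $a_{t}$ is bounded on bounded sets, $\dom\cF$ is invariant under all dilations. For the same reason, $h(s) := \cF(D_{s}\mu)$ is locally Lipschitz on $(0,\infty)$ when $\mu\in\dom\cF$.

At a point $s$ where $h$ is differentiable, apply \eqref{eq:subgrad} to $D_{s}\mu$ and let $q\to1$ from both sides. This gives $a_{t}(D_{s}\mu)\to-sh'(s)$. By dominated convergence,
\[
J_{t,r}(\mu) \to \cF(\mu) - \cF(D_{r}\mu) \qquad (\mu\in\dom\cF).
\]
By density and \eqref{eq:holder}, the limit $J_{r} := \lim_{t\to0}J_{t,r}$ exists on all of $\Pt$ and satisfies \eqref{eq:holder}. Moreover $J_{r}(\delta_{0}) = \kappa\log r$, where $\kappa := \lim_{t\to0}a_{t}(\delta_{0}) \geq 0$.

\emph{Step 4: summation over scales.}
Define
\[
\cG(\mu) := \sum_{j\geq1}\bigl(J_{2}(\delta_{0}) - J_{2}(D_{2^{-j}}\mu)\bigr),
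\qquad
\cE := \cF-\cG .
\]
On a bounded set, the $j$th term is at most $C2^{-j/2}\|\mu\|^{1/2}$ in absolute value. This proves the assertions about $\cG$. By construction, $\cE(D_{1/2}\mu) = \cE(\mu)+\kappa\log2$.

For $r\in[1,2]$ and $\mu\in\dom\cF$, the quantity
\[
\cE(\mu) - \cE(D_{r}\mu) = J_{r}(\mu) - \cG(\mu) + \cG(D_{r}\mu)
\]
is therefore unchanged when $\mu$ is replaced by $D_{1/2}\mu$. The right side is continuous, so it equals its value $\kappa\log r$ at $\delta_{0}$. Composition gives \eqref{eq:homog} for all $r>0$.
\end{proof}

\begin{lem}
\label{lem:entropy}
There is $c\geq0$ such that $\cE = c\,\cH + \mathrm{const}$.
\end{lem}

\begin{proof}
\emph{Step 1: the flow of $\cE$.}
For $0<r\leq1$, the semigroup $S_{t}^{r} := D_{1/r}S_{r^{2}t}D_{r}$ is the gradient flow of $\cF\circ D_{r}$. By \eqref{eq:homog} it is also the gradient flow of $\cE+\cG\circ D_{r}$. We have
\[
\|S_{t}^{r}\mu\|^{2} = \|\mu\|^{2} + 2t\,a_{r^{2}t}(D_{r}\mu).
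\]
By Lemma~\ref{lem:gram}, for fixed $\mu$ and bounded $t$ these measures stay in a ball $\mathcal{B}$ as $r\to0$. On $\mathcal{B}$ we have $|\cG\circ D_{r}|\leq C\sqrt r$.

Let $\mu\in\dom\cE$. Apply Lemma~\ref{lem:compare} to $\cE$ with $\tau=t/n$, and let $n\to\infty$. This gives
\[
W_{2}^{2}(S_{t}^{r}\mu, S_{t}^{r'}\mu) \leq Ct\,(\sqrt r+\sqrt{r'}).
\]
By density and nonexpansiveness, $S_{t}^{0}\mu := \lim_{r\to0}S_{t}^{r}\mu$ exists for every $\mu$, locally uniformly in $t$. The limit is a semigroup, and it satisfies \eqref{eq:EVI} for $\cE$ by lower semicontinuity. By its definition it is self-similar:
\begin{align}
D_{1/r}S^{0}_{r^{2}t}D_{r} = S^{0}_{t} \qquad (r>0).
\label{eq:selfsim}
\end{align}
For small $r$, the map $S_{t}^{r}$ has a $(1+\Lambda r^{2}t)$-Lipschitz lift. So $S_{t}^{0}$ has a nonexpansive lift by Lemma~\ref{lem:compact}.

\emph{Step 2: the flow is Gaussian.}
Since $\cE(D_{2}\mu)\leq\cE(\mu)$, inequality \eqref{eq:lower} gives $\|S_{t}^{0}\mu\|\geq\|\mu\|$. By \eqref{eq:selfsim}, $D_{1/r}S_{t}^{0}D_{r}\mu = S^{0}_{t/r^{2}}\mu\to\mu$ as $r\to\infty$. Theorem~\ref{thm:split} now gives $S_{t}^{0}\mu = \mu*\nu_{t}$ with $\nu_{t}$ centered.

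By \eqref{eq:selfsim}, $\nu_{t} = D_{\sqrt t}\,\nu_{1}$. The semigroup law gives $\nu_{1} = D_{1/\sqrt n}(\nu_{1}^{*n})$ for all $n$. By the central limit theorem, $\nu_{t} = N(0,2t\Sigma)$ for some $\Sigma\succeq0$.

\emph{Step 3: isotropy.}
For this flow $Q_{t}\equiv\Sigma$. Letting $t\to0$ in \eqref{eq:key} gives
\[
\cE(\mu) \leq \cE(A_{\#}\mu) + \tr((A-I)\Sigma)
\]
for every positive $A$. Apply this $n$ times with $A^{1/n}$ and let $n\to\infty$. Doing the same with $A^{-1}$, we find
\[
\cE(\mu) = \cE(A_{\#}\mu) + \tr(\Sigma\log A).
\]
Hence, for every product $B$ of positive matrices, $\chi(B) := \cE(\mu)-\cE(B_{\#}\mu)$ is finite and independent of $\mu\in\dom\cE$. So $\chi$ is a homomorphism from the matrices of positive determinant to $\R$. In particular $\chi(RAR^{-1}) = \chi(A)$ for every rotation $R$. Thus $\Sigma$ commutes with all rotations. Being symmetric, it equals $cI$.

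\emph{Step 4: the functional.}
We have shown that $\cE$ and $c\,\cH$ have the same gradient flow $S^{0}$. By the energy identity, $\cE-c\,\cH$ is constant along each trajectory for $t>0$.

To compare two trajectories, apply \eqref{eq:EVI} on $[t-1,t]$:
\[
\cE(S_{t}^{0}\mu) - \cE(S_{t}^{0}\mu') \leq \tfrac12\bigl(W_{2}^{2}(S_{t-1}^{0}\mu,S_{t}^{0}\mu') - W_{2}^{2}(S_{t}^{0}\mu,S_{t}^{0}\mu')\bigr).
\]
The right side tends to $0$ as $t\to\infty$, because $W_{2}(S_{t}^{0}\mu,S_{t}^{0}\mu')$ is bounded and
\[
W_{2}(S_{t-1}^{0}\mu,S_{t}^{0}\mu) \leq \sqrt{2cd}\,(\sqrt t-\sqrt{t-1}).
\]
The same holds with $\mu$ and $\mu'$ exchanged, and with $c\,\cH$ in place of $\cE$. So the constant is the same on all trajectories. Letting $t\to0$ proves the lemma.
\end{proof}

We absorb the constant into $\cG$, so that $\cF = c\,\cH+\cG$. The next lemma completes the proof of (d). Its proof adapts the argument with non-colliding particles from \cite{CSS}. We replace the particles by small balls so that the entropy is finite and constant.

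\begin{lem}
The functional $\cG$ is transport convex.
\end{lem}

\begin{proof}
By continuity it suffices to prove convexity on the segment between $X=\sum x_{i}\mathbf{1}_{\Omega_{i}}$ and $Y=\sum y_{i}\mathbf{1}_{\Omega_{i}}$, where $(\Omega_{i})$ is a finite partition of $\Omega$. Since $d\geq2$, we may also assume that $x_{i}-x_{j}$ and $y_{i}-y_{j}$ are linearly independent for $i\neq j$. Then the points $z_{i}(s) = (1-s)x_{i}+sy_{i}$ keep mutual distances at least some $l>0$ for $s\in[0,1]$.

For $\varepsilon\leq l/4$, let $\mu_{s}^{\varepsilon}$ spread the mass $\mu_{0}(\Omega_{i})$ uniformly over the ball of radius $\varepsilon$ about $z_{i}(s)$, for each $i$. The balls are disjoint, so $\cH(\mu_{s}^{\varepsilon})$ does not depend on $s$.

Let $s, s'$ be so close that $u_{i} = z_{i}(s')-z_{i}(s)$ satisfies $|u_{i}|\leq l/16$ for all $i$. On the $i$th balls at times $s$ and $s'$, respectively, put
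\[
\varphi(x) = -2u_{i}\cdot(x-z_{i}(s)),
\qquad
\psi(y) = 2u_{i}\cdot(y-z_{i}(s)) - |u_{i}|^{2}.
\]
For balls with the same index, $\varphi(x)+\psi(y) = |x-y|^{2} - |y-x-u_{i}|^{2}$. For different indices, $\varphi(x)+\psi(y)\leq l^{2}/8\leq|x-y|^{2}$. By Kantorovich duality, translating the balls is an optimal transport.

So $s\mapsto\mu_{s}^{\varepsilon}$ is locally a geodesic, and $\cF(\mu_{s}^{\varepsilon})$ is convex in $s$. Hence $\cG(\mu_{s}^{\varepsilon})$ is convex in $s$. Let $\varepsilon\to0$.
\end{proof}

\subsubsection{Proof that (d) implies (a)}

This is the usual synchronous coupling. Since $\cG$ need not be smooth, we construct it by splitting, following the analysis in \cite{DMM}.

As a convex function that is bounded on bounded sets, $\cG$ is Lipschitz on bounded subsets of $\Ls$. It also satisfies $\cG(X)\geq-C(1+\|X\|)$. Let $p_{\tau}X$ minimize $\cG(\cdot)+\frac1{2\tau}\|\cdot-X\|^{2}$ on $\Ls$. The map $p_{\tau}$ is nonexpansive, and for every $Z \in \Ls$,
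\begin{align}
\|p_{\tau}X-Z\|^{2} - \|X-Z\|^{2} \leq 2\tau\,\bigl(\cG(Z)-\cG(p_{\tau}X)\bigr).
\label{eq:hilbertprox}
\end{align}
Choose $(\pi,\xi):\Omega\to\Omega\times\R^{d}$ with law $\mu_{0}\otimes N(0,I)$, and define the nonexpansive map
\[
\Psi_{\tau}X := (p_{\tau}X)\circ\pi + \sqrt{2c\tau}\,\xi .
\]

Fix $X$ and $t$, and put $\tau=t/n$ and $X_{k} = \Psi_{\tau}^{k}X$. We have $\|X_{k+1}\|^{2} = \|p_{\tau}X_{k}\|^{2}+2cd\tau$. Together with \eqref{eq:hilbertprox} for $Z=0$ and Gronwall's lemma, this bounds $\|X_{k}\|$ uniformly in $k\leq n$ and in $n$.

Now add three inequalities. The first is \eqref{eq:hilbertprox}, transferred to laws by \eqref{eq:quotient}. The second is \eqref{eq:EVI} for $c\,\cH$, started at $[p_{\tau}X_{k}]$ and run for time $\tau$. The third is $\cG(X_{k+1})\leq\cG(p_{\tau}X_{k})+C\sqrt\tau$, multiplied by $2\tau$. The sum shows that $[X_{k}]$ satisfies \eqref{eq:approx} with $\varepsilon=C\sqrt\tau$.

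By Lemma~\ref{lem:compare}, $[\Psi_{t/n}^{n}X]\to S_{t}[X]$ whenever $[X]\in\dom\cF$. By density this holds for all $X$. Lemma~\ref{lem:compact} gives a nonexpansive lift of $S_{t}$. \qed

\subsection{Proof of Theorem~\ref{thm:prox}}

If $\cF$ is transport convex, then $X\mapsto\cF(X)$ is a proper, lower semicontinuous, convex function on $\Ls$. Its proximal map is nonexpansive, and it is a lift of $P_{\tau}$ by \eqref{eq:quotient}.

Conversely, suppose that every $P_{\tau}$ has a nonexpansive lift. So does $(P_{t/n})^{n}$, and hence so does $S_{t}$ by Lemma~\ref{lem:compact}. Theorem~\ref{thm:flow} gives $\cF=c\,\cH+\cG$. We assume $c>0$ and derive a contradiction. Let $P$ be the JKO step of $c\,\cH$ with step size $1$.

\emph{Step 1: $P$ has a nonexpansive lift.}
The map $P^{r} := D_{1/r}P_{r^{2}}D_{r}$ has a nonexpansive lift, and it is the JKO step of $c\,\cH+\cG\circ D_{r}$ with step size $1$. The linear lower bounds for $\cH$ and $\cG$ show that $P^{r}\mu$ stays bounded as $r\to0$. Use \eqref{eq:JKO} for $P$ with $\sigma=P^{r}\mu$, and then the minimality of $P^{r}\mu$. This gives
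\[
\tfrac12W_{2}^{2}(P\mu,P^{r}\mu) \leq \cG(D_{r}P\mu) - \cG(D_{r}P^{r}\mu) \to 0 .
\]
So $P$ is nonexpansive, and it has a nonexpansive lift by Lemma~\ref{lem:compact}.

\emph{Step 2: $P$ satisfies \eqref{eq:spread}.}
By density we may assume $\cH(\mu)<\infty$. For large $r$ we have $\cH(D_{r}\mu)\leq\cH(P\mu)$. Then \eqref{eq:JKO} gives
\[
r\|\mu\| - \|P\mu\| \leq W_{2}(P\mu,D_{r}\mu) \leq W_{2}(\mu,D_{r}\mu) = (r-1)\|\mu\|,
\]
so $\|P\mu\|\geq\|\mu\|$. Next, \eqref{eq:JKO} at $D_{r}\mu$ with $\sigma=D_{r}\mu$ gives
\[
W_{2}^{2}(PD_{r}\mu,D_{r}\mu) \leq c\,\cH(D_{r}\mu) - c\,\cH(PD_{r}\mu) \leq Cr \qquad (r\geq1).
\]

\emph{Step 3: contradiction.}
By Theorem~\ref{thm:split}, $\|P\mu\|^{2}-\|\mu\|^{2}$ does not depend on $\mu$. Take $\mu=N(0,s^{2}I)$. Among the measures with second moment $du^{2}$, the Gaussian $N(0,u^{2}I)$ minimizes both $\cH$ and the distance to $\mu$. Therefore $P\mu=N(0,u^{2}I)$, where $u$ minimizes $-c\log u+\frac12(u-s)^{2}$. Thus $s=u-c/u$, and
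\[
\|P\mu\|^{2}-\|\mu\|^{2} = d\,(u^{2}-s^{2}) = d\,\Bigl(2c-\frac{c^{2}}{u^{2}}\Bigr).
\]
This depends on $s$, a contradiction. Hence $c=0$, and $\cF=\cG$ is transport convex. \qed

\end{document}
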